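# One Cauchy–Schwarz Gap: A Short Convergence Proof for KATE

Claude

*Autonomous unpublished manuscript*

## Abstract

KATE is a scale-invariant variant of AdaGrad due to Choudhury et al. (2024), whose main theorem gives an $\mathcal O(\log T/\sqrt T)$ rate on smooth non-convex stochastic problems. We give a short, self-contained proof of this rate under the same assumptions. The correlation between the step size and the current sample reduces to the gap in a Cauchy–Schwarz inequality, which Lagrange's identity bounds by the noise level. The published explicit constant cannot be proved in all cases, because it fails on a one-dimensional convex example. We prove the published inequality with one additive correction, whose order the example shows to be necessary. On every fixed problem the correction vanishes for large $T$, and we then recover the inequality exactly as printed.

## 1 Introduction

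We study the problem
$$\min_{w\in\mathbb R^d} f(w),$$
where $f$ is smooth, possibly non-convex, and accessed through stochastic gradients $g_t$. AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) divides each coordinate of $g_t$ by the square root of its accumulated squares. KATE (Choudhury et al., 2024) divides by the accumulated squares themselves and uses a growing numerator. Given $\beta>0$, $\eta\in\mathbb R^d_{>0}$ and $b_{-1}=m_{-1}=0$, it iterates coordinate-wise
$$b_t^2=b_{t-1}^2+g_t^2,\qquad m_t^2=m_{t-1}^2+\eta g_t^2+\frac{g_t^2}{b_t^2},\qquad w_{t+1}=w_t-\frac{\beta m_t}{b_t^2}g_t. \tag{1}$$

The main result of that paper, its Theorem 3.4, assumes $L$-smoothness, variance at most $\sigma^2$, and $\|\nabla f(w_t)\|\le\gamma$. It asserts that
$$\min_{t\le T}\mathbb E\|\nabla f(w_t)\|\le\left(\frac{\|g_0\|}{T}+\frac{2(\gamma+\sigma)}{\sqrt T}\right)^{1/2}\sqrt{\frac{2\mathcal C_f}{\beta\sqrt{\eta_0}}}, \tag{2}$$
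where $\eta_0=\min_k\eta[k]$, $f_*=\inf f$, and
$$\mathcal C_f=f(w_0)-f_*+\sum_{k=1}^d\left(2\beta\sigma\sqrt{\eta[k]}+\frac{L\beta^2}{2}\Big(\eta[k]+\frac1{g_0^2[k]}\Big)\right)\ell_k,\qquad \ell_k=\log\frac{e(\sigma^2+\gamma^2)T}{g_0^2[k]}.$$

### 1.1 Related Work

The difficulty in such results is that the step size depends on $g_t$. Ward et al. (2020) handle it by comparing the step size with a surrogate that is fixed before $g_t$ is drawn. They expand a difference of inverse square roots, split it into two errors, and apply a separately tuned Young inequality to each.

Défossez et al. (2022, Lemma 5.1) streamline this argument for AdaGrad and Adam by using the conditional second moment of the denominator. Theirs is the closest proof to ours, and for AdaGrad our surrogate equals theirs. Wang et al. (2023) use the previous step size and an auxiliary function, while Liu (2026) adds a free parameter to the surrogate. These analyses do not cover the random numerator in (1). The only argument for KATE that we know is the original one, which follows Ward et al.

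Our counterexample uses familiar mechanisms. Reddi et al. (2018) showed that rare large gradients can send an adaptive method uphill. Rare-event oracles appear in the lower bounds of Arjevani et al. (2023) and Jiang et al. (2024). For heavy-tailed noise, Jiang (2027) makes the iterates climb and then stall behind a large denominator, and relates this idea to Jin et al. (2027).

### 1.2 Main Contribution

- **A short proof.** Theorem 3.3 gives the rate for all $\beta$, $\eta$ and $T$. Its key step, Lemma A.1, has a single error term and uses only monotonicity and Lipschitz properties of the update. No result of the original paper is used.
- **The published constants.** Corollary 3.4 gives (2) after adding at most $4\beta\sigma\sum_k1/|g_0[k]|$ to $\mathcal C_f$. Nothing is added when $T$ is large. Nothing is added for any $T$ when $g_0=\nabla f(w_0)$ and $\eta=1/(\nabla f(w_0))^2$, the scale-invariant choice of $\eta$.
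- **Necessity of the correction.** Without a correction, (2) is false in general (Proposition 3.5).

### 1.3 Notation

The $k$-th coordinate of $a$ is $a[k]$, operations on vectors act coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. We omit $[k]$ when a coordinate is fixed. We write $\mathbb E_t$ for expectation given $g_0,\dots,g_{t-1}$.

The right side of (2) depends on $g_0$, so we treat $g_0$ as given and let $\mathbb E=\mathbb E_1$. When $g_0=\nabla f(w_0)$, this is the ordinary expectation.

## 2 Motivation and Proof Design

**KATE as a rescaled AdaGrad.** Define
$$x_t=\frac{g_t^2}{b_t^2},\qquad s_t=\sum_{\tau=0}^t x_\tau,\qquad r_t=\frac{m_t}{b_t}=\sqrt{\eta+\frac{s_t}{b_t^2}}.$$
Then $s_0=1$, $r_0^2=\eta+1/g_0^2$, and the update is
$$w_{t+1}=w_t-\nu_tg_t,\qquad \nu_t=\beta r_t/b_t.$$
AdaGrad is the same update with $r_t\equiv1$. The following facts are all that the one-step analysis needs.

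**Lemma 2.1 (Monotonicity).** *Fix a coordinate, $t\ge1$, and $g_0,\dots,g_{t-1}$ with $g_0\neq0$. As functions of $|g_t|$, both $b_t$ and $m_t$ are non-decreasing, $b_t$ is $1$-Lipschitz, and $r_t$ is non-increasing. Moreover, $\sqrt\eta\le r_t\le r_{t-1}$.*

**Why $r_t$ must be kept.** Lemma A.6 of Choudhury et al. uses $r_t\ge\sqrt\eta$ to bound a difference of step sizes from above. It then multiplies this one-sided bound by $\nabla_kf(w_t)g_t[k]$, which may be negative. This step is invalid, since a larger step size does more harm when the sample points uphill. We therefore keep $r_t$ inside the expectation.

**Choice of the surrogate.** We compare $r_t/b_t$ with the number $a>0$ that minimizes $\mathbb E_t[(ab_t-r_t)^2]/(2a)$. The minimum equals
$$\sqrt{\mathbb E_t[r_t^2]\,\mathbb E_t[b_t^2]}-\mathbb E_t[r_tb_t],$$
the gap in the Cauchy–Schwarz inequality for $r_t$ and $b_t$.

## 3 Convergence Analysis

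### 3.1 Assumptions

Our assumptions are those of the original theorem. Throughout, $f_*>-\infty$ and $g_0[k]\ne0$ for every $k$, as is needed for $\mathcal C_f$ to be finite.

**Assumption 3.1 (Smoothness).** For all $w,w'\in\mathbb R^d$,
$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac L2\|w'-w\|^2.$$

**Assumption 3.2 (Stochastic gradients).** For all $t$,
$$\mathbb E_t[g_t]=\nabla f(w_t),\qquad \mathbb E_t\|g_t-\nabla f(w_t)\|^2\le\sigma^2,\qquad \|\nabla f(w_t)\|\le\gamma.$$

We set $G^2=\gamma^2+\sigma^2$, so that $\mathbb E_t\|g_t\|^2\le G^2$.

### 3.2 Main Results

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $T\ge1$ the iterates (1) satisfy*
$$\frac1T\sum_{t=1}^T\big(\mathbb E\|\nabla f(w_t)\|\big)^2\le\frac{\sqrt{\|g_0\|^2+G^2T}}{T}\cdot\frac{2\mathcal B}{\beta\sqrt{\eta_0}},$$
*where*
$$\mathcal B=f(w_1)-f_*+\sum_{k=1}^d\Big(2\beta\sigma\rho_k+\frac{L\beta^2}2r_0^2[k]\lambda_k\Big),$$
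$$\lambda_k=\log\Big(1+\frac{G^2T}{g_0^2[k]}\Big),\qquad \rho_k=\min\Big\{r_0[k]\lambda_k,\ \sqrt{\eta[k]}\,\lambda_k+\frac4{|g_0[k]|}\Big\}.$$

The point $w_1$ is determined by $g_0$, so this is an $\mathcal O(\log T/\sqrt T)$ bound. We next put it in the published form.

**Corollary 3.4 (The published inequality).** *Suppose also that $g_0=\nabla f(w_0)$ or $2\|g_0\|^2\le G^2T$. Then (2) holds with $\mathcal C_f+\mathcal R$ in place of $\mathcal C_f$, where*
$$\mathcal R=4\beta\sigma\sum_{k\in K}\frac1{|g_0[k]|},\qquad K=\Big\{k:\ \eta[k]g_0^2[k]<\min\Big\{\frac13,\frac{16}{\ell_k^2}\Big\}\Big\}.$$
*In particular, (2) holds as printed whenever $K$ is empty.*

Some restriction on $g_0$ is implicit in (2), because $\mathcal C_f$ is negative when $g_0$ is very large. By Markov's inequality, ours fails with probability at most $2/T$. For a fixed problem, parameters and $g_0$, the restriction holds and $K$ is empty once $T$ is large enough.

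**Proposition 3.5 (The correction is necessary).** *For every multiple $N\ge8$ of $4$, there is a convex one-dimensional problem satisfying Assumptions 3.1 and 3.2 with*
$$L=\gamma=1,\qquad \sigma=2N,\qquad f(w_0)-f_*=\tfrac12,\qquad g_0=f'(w_0)=-1,$$
*on which KATE with $\beta=2$, $\eta=N^{-2}$ and $T=N^6/256$ has*
$$\min_{t\le T}\mathbb E|f'(w_t)|\ge\tfrac18.$$
*The right side of (2) is $\mathcal O(\sqrt{\log N/N})$, so (2) fails for large $N$. Any valid replacement for $\mathcal C_f$ on these problems is at least $\beta\sigma/(20000|g_0|)$.*

Here $g_0$ is deterministic, so the failure does not depend on how the expectation in (2) is interpreted.

**Comparison with prior work.** Lemma A.1 replaces the expansion of inverse square roots and the two separate error estimates of earlier proofs. Its proof also applies to AdaGrad by taking $r_t\equiv1$.

The original surrogate adds $\sigma^2$ in every coordinate. This produces a term $\sqrt d\,\sigma$, which the last lines of the original proof replace by $\sigma$. Our surrogate uses the actual conditional moments, so it gives the dimension-free prefactor in (2) directly.

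**Proof technique.** The rate follows from Lemma 2.1, Lemma A.1 and the logarithmic sum (4), which is standard in AdaGrad analyses. We finish with a Cauchy–Schwarz step, as do Jiang et al. (2024). Inequality (5) serves only to sharpen the correction $\mathcal R$.

# Supplementary Material

## A Technical Lemmas

Both lemmas concern one fixed coordinate $k$.

**Lemma A.1 (One step).** *Under Assumption 3.2, for $t\ge1$ and $h=\nabla_kf(w_t)$,*
$$h\,\mathbb E_t\Big[\frac{r_tg_t}{b_t}\Big]\ge\frac{\sqrt\eta\,h^2}{2\sqrt{\mathbb E_t[b_t^2]}}-2\sigma r_{t-1}\mathbb E_t[x_t].$$

*Proof.* Drop the index $t$ from $g,b,m,r,x$, and put
$$a=\sqrt{\frac{\mathbb E_t[r^2]}{\mathbb E_t[b^2]}},\qquad D=\sqrt{\mathbb E_t[r^2]\,\mathbb E_t[b^2]}-\mathbb E_t[rb]\ge0.$$
Expanding the square gives $\mathbb E_t[(ab-r)^2]=2aD$. By unbiasedness, Cauchy–Schwarz and AM–GM,
$$ah^2-h\,\mathbb E_t\Big[\frac{rg}b\Big]=h\,\mathbb E_t\Big[(ab-r)\frac gb\Big]\le|h|\sqrt{2aD\,\mathbb E_t[x]}\le\frac{ah^2}2+D\,\mathbb E_t[x]. \tag{3}$$
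Since $a\ge\sqrt{\eta/\mathbb E_t[b^2]}$, it remains to show that $D\le2\sigma r_{t-1}$.

Let $g'$ be a conditionally independent copy of $g$, and let $b',m',r'$ be the values it produces from the same past. If $|g|\le|g'|$, then $m=rb$ and Lemma 2.1 give
$$0\le rb'-r'b=(r+r')(b'-b)-(m'-m)\le2r_{t-1}|g-g'|.$$
By symmetry, $|rb'-r'b|\le2r_{t-1}|g-g'|$ always. Using $(p-q)^2\le p^2-q^2$ for $p\ge q\ge0$, and then Lagrange's identity, we get
$$D^2\le\mathbb E_t[r^2]\,\mathbb E_t[b^2]-(\mathbb E_t[rb])^2=\tfrac12\mathbb E_t[(rb'-r'b)^2]\le2r_{t-1}^2\mathbb E_t[(g-g')^2]\le4r_{t-1}^2\sigma^2.\qquad\square$$

**Lemma A.2 (Sums).** *On every trajectory,*
$$\sum_{t=1}^Tx_t\le\log\frac{b_T^2}{g_0^2}, \tag{4}$$
$$\sum_{t=1}^T(r_{t-1}-\sqrt\eta)\,x_t\le\frac4{|g_0|}. \tag{5}$$

*Proof.* For (4), sum $x_t\le-\log(1-x_t)=\log(b_t^2/b_{t-1}^2)$.

For (5), note that $b_{t-1}/b_t=\sqrt{1-x_t}\le1-x_t/2$. Hence
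$$\frac{s_{t-1}+3}{b_{t-1}}-\frac{s_t+3}{b_t}\ge\frac{s_{t-1}+3-(s_{t-1}+3+x_t)(1-x_t/2)}{b_{t-1}}\ge\frac{s_{t-1}+1}{2b_{t-1}}\,x_t\ge\frac{\sqrt{s_{t-1}}}{b_{t-1}}\,x_t.$$
The right side is at least $(r_{t-1}-\sqrt\eta)x_t$. The left side telescopes to at most $(s_0+3)/b_0=4/|g_0|$. $\square$

## B Proof of Main Results

### B.1 Proof of Lemma 2.1

The function $b_t=\sqrt{b_{t-1}^2+g_t^2}$ is non-decreasing and $1$-Lipschitz in $|g_t|$. Therefore $x_t=1-b_{t-1}^2/b_t^2$ and $m_t^2=\eta b_t^2+s_{t-1}+x_t$ are also non-decreasing. Finally,
$$r_t^2=\eta+\frac{(s_{t-1}+x_t)(1-x_t)}{b_{t-1}^2}.$$
This is non-increasing in $x_t\in[0,1]$ because $s_{t-1}\ge1$. It equals $r_{t-1}^2$ at $x_t=0$ and $\eta$ at $x_t=1$. $\square$

### B.2 Proof of Theorem 3.3

Each step moves coordinate $k$ by at most $\beta r_0[k]$, so every $f(w_t)$ is integrable. Let $V_t=\sqrt{\mathbb E_t\|b_t\|^2}$. For $t\ge1$, smoothness, Lemma A.1 and $r_t\le r_0$ give
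$$\frac{\beta\sqrt{\eta_0}}2\cdot\frac{\|\nabla f(w_t)\|^2}{V_t}\le f(w_t)-\mathbb E_t[f(w_{t+1})]+\sum_{k=1}^d\Big(2\beta\sigma r_{t-1}[k]+\frac{L\beta^2}2r_0^2[k]\Big)\mathbb E_t\big[x_t[k]\big].$$
By (4) and Jensen's inequality, $\mathbb E\sum_{t=1}^Tx_t[k]\le\lambda_k$. Then $r_{t-1}\le r_0$ and (5) give $\mathbb E\sum_{t=1}^Tr_{t-1}[k]x_t[k]\le\rho_k$. Summing over $t$ and taking expectations yields
$$\sum_{t=1}^T\mathbb E\Big[\frac{\|\nabla f(w_t)\|^2}{V_t}\Big]\le\frac{2\mathcal B}{\beta\sqrt{\eta_0}}.$$
The theorem follows because, by Cauchy–Schwarz,
$$\big(\mathbb E\|\nabla f(w_t)\|\big)^2\le\mathbb E[V_t]\;\mathbb E\Big[\frac{\|\nabla f(w_t)\|^2}{V_t}\Big],\qquad \mathbb E[V_t]\le\sqrt{\mathbb E\|b_t\|^2}\le\sqrt{\|g_0\|^2+G^2T}.\qquad\square$$

### B.3 Proof of Corollary 3.4

Under either hypothesis, $\|g_0\|^2\le G^2T$. Consequently $\ell_k\ge\max\{1,\lambda_k\}$ and
$$2\sqrt{\|g_0\|^2+G^2T}\le\|g_0\|+2G\sqrt T\le\|g_0\|+2(\gamma+\sigma)\sqrt T.$$
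It therefore suffices to show that $\mathcal B\le2(\mathcal C_f+\mathcal R)$.

*Noise terms.* If $k\notin K$, then $r_0[k]\le2\sqrt{\eta[k]}$ or $4/|g_0[k]|\le\sqrt{\eta[k]}\,\ell_k$. In both cases $\rho_k\le2\sqrt{\eta[k]}\,\ell_k$. For $k\in K$, use $\rho_k\le\sqrt{\eta[k]}\,\ell_k+4/|g_0[k]|$. Thus
$$2\beta\sigma\sum_k\rho_k\le4\beta\sigma\sum_k\sqrt{\eta[k]}\,\ell_k+2\mathcal R. \tag{6}$$

*Remaining terms.* Let $\Delta=f(w_0)-f_*$ and $u=w_0-w_1$, so that $\|u\|^2=\beta^2\sum_kr_0^2[k]$.

- If $g_0=\nabla f(w_0)$, then $\langle\nabla f(w_0),u\rangle\ge0$, so $f(w_1)-f_*\le\Delta+\frac L2\|u\|^2$. Also $1+\lambda_k\le2\ell_k$.
- If $2\|g_0\|^2\le G^2T$, add the smoothness inequalities at $w_0\pm u$ and use $f(w_0+u)\ge f_*$. This gives $f(w_1)-f_*\le2\Delta+L\|u\|^2$. Also $2+\lambda_k\le2\ell_k$, since $1+y\le y^2$ for $y=G^2T/g_0^2[k]\ge2$.

In either case,
$$f(w_1)-f_*+\frac{L\beta^2}2\sum_kr_0^2[k]\lambda_k\le2\Delta+L\beta^2\sum_kr_0^2[k]\ell_k.$$
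Adding (6) gives $\mathcal B\le2(\mathcal C_f+\mathcal R)$. $\square$

### B.4 Proof of Proposition 3.5

Let $f$ be the Huber function, defined by $f(0)=0$ and $f'(w)=\max\{-1,\min\{1,w\}\}$. Take $w_0=-1$ and $g_0=-1$. Then $w_1=-1+2r_0\ge1$. The noise distribution has two phases, as Assumption 3.2 permits.

*Climbing phase.* For $1\le t\le N^2$, use independent coins to set
$$g_t=\begin{cases}-1/N&\text{with probability }1-N^{-2},\\ -1/N+N^2\big(f'(w_t)+1/N\big)&\text{with probability }N^{-2}.\end{cases}$$
This estimator is unbiased, with variance at most $(N+1)^2\le\sigma^2$. Let $A$ be the event that the first alternative occurs every time. Then $\mathbb P(A)=(1-N^{-2})^{N^2}\ge1/4$.

On $A$ we have $1\le b_t^2\le2$ and $m_t\ge1$, so each step moves right by at least $1/N$. Hence $w_t\ge1$ throughout this phase, $w_{N^2+1}\ge N+1$, and $s_{N^2}\le2$.

*Stalling phase.* For $t=N^2+j$ with $j\ge1$, let $g_t=\pm N$ with probabilities $\frac12(1\pm f'(w_t)/N)$. This estimator is unbiased, with variance at most $N^2$. On $A$ the step sizes are deterministic, and $b_t^2\ge jN^2$ and $s_t\le2+j\le3j$. Thus
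$$r_t\le\frac2N,\qquad \nu_t\le\frac4{N^2\sqrt j}.$$
For $N^2<t\le T$, write
$$w_{t+1}=w_{N^2+1}-\sum_{\tau=N^2+1}^t\nu_\tau f'(w_\tau)-M_t,\qquad M_t=\sum_{\tau=N^2+1}^t\nu_\tau\big(g_\tau-f'(w_\tau)\big).$$
On $A$, the first sum is at most $8\sqrt T/N^2=N/2$. Given $A$, the process $M_t$ is a centered martingale with variance at most $16(1+\log T)/N^2$. Chebyshev's inequality gives
$$\mathbb P(M_t>N/2\mid A)\le\frac{64(1+\log T)}{N^4}\le\frac12.$$
Therefore $\mathbb P(w_t\ge1)\ge1/8$ for all $1\le t\le T$. Since $|f'(w_0)|=1$, we obtain $\min_{t\le T}\mathbb E|f'(w_t)|\ge1/8$.

*Comparison with (2).* With a constant $C\ge0$ in place of $\mathcal C_f$, the square of the right side of (2) is
$$\Big(\frac{256}{N^6}+\frac{32(1+2N)}{N^3}\Big)NC\le\frac{69\,C}N.$$
The inequality can therefore hold only if $C\ge N/4416$. This exceeds $\beta\sigma/(20000|g_0|)=N/5000$. The published constant, however, is
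$$\mathcal C_f=\tfrac12+(10+2N^{-2})\log\big(e(4N^2+1)T\big)=\mathcal O(\log N).\qquad\square$$
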